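# Generic Solvability of the Projected Riccati Equation for Orbital Stabilization of Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic motion of an underactuated mechanical system can be orbitally stabilized in excessive transverse coordinates if a projected periodic Riccati equation has a positive semi-definite solution. This hypothesis is normally assumed, or tested one motion at a time. We prove that, for a generic potential, it holds along large classes of motions. Fix smooth inertia, Coriolis and friction terms on $\mathbb R^n$ and a constant input matrix of full column rank. One actuator suffices, and the degree of underactuation is arbitrary. For a residual set of smooth potentials, the equation is solvable, for every decay rate and every projection operator, along an open and dense set of the smooth periodic motions. It is also solvable along *every* periodic motion that, on some time interval, is smooth and has a polynomial or trigonometric input component, or follows a polynomial or trigonometric virtual constraint. For arbitrary potentials we determine the admissible rates and all positive semi-definite solutions. An example with two degrees of freedom and sign-indefinite damping shows that non-stabilizable motions can persist on an open set of potentials.

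**Keywords.** Underactuated mechanical systems, orbital stabilization, transverse linearization, periodic Riccati equation, generic potentials.

## I. Introduction

This paper asks which periodic motions of the underactuated system
$$M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q+\nabla V(q)=Bu \tag{1}$$
can be made exponentially orbitally stable by static state feedback. Here $q\in\mathbb R^n$, $u\in\mathbb R^m$ and $1\le m<n$. The inertia matrix $M$ is symmetric and positive definite, $C(q,X)Y$ is bilinear and symmetric in $X,Y$, and no sign condition is placed on the friction matrix $F$. These functions and the potential $V$ are smooth, meaning $C^\infty$. The constant matrix $B$ has rank $m$, so the degree of underactuation is $k=n-m$.

Sætre, Shiriaev, Pchelkin and Chemori [1, Theorem 1] obtained an asymptotically orbitally stabilizing feedback under one hypothesis: a certain projected Riccati equation must have a periodic positive semi-definite solution. They left its existence open. Non-uniqueness is illustrated in [2], and a projected Lyapunov equation is studied in [3].

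In minimal transverse coordinates [4], [5], exponential orbital stabilizability is known to be equivalent to stabilizability of the transverse linearization [6, Theorem 5], [7, Theorem 12]. The same assumption underlies the optimal stabilization theory of [8], and [9] treats a nonholonomic example where it fails. Such equivalences do not say along which motions the assumption holds.

Existing genericity results do not settle this either. Under accessibility conditions, generic open-loop inputs give controllable linearizations [10], [11]. However, perturbing the input destroys periodicity, and restoring it calls for the very controllability in question. Singular trajectories of generic control-affine systems are described in [12], [13], but the perturbations used there do not preserve the form (1). Genericity with respect to the potential alone, in the sense of Mañé [14], yields non-degeneracy results for closed orbits of *unforced* Hamiltonian systems [15], [16]. We need a single set of potentials that serves an infinite-dimensional family of *forced* motions.

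Our contributions are as follows.

- **Main result (Theorem 2).** For any fixed $M,C,F,B$ and a residual set of potentials, the hypothesis of [1, Theorem 1] holds automatically, and any exponential rate is attainable, along an open and dense set of smooth periodic motions.
- For the same potentials, this holds along every periodic motion that is smooth and satisfies one nontrivial polynomial differential equation on some time interval. A side condition is imposed when $k=1$ and $m\ge2$. Spline inputs, Fourier inputs and the usual virtual constraints all qualify (Proposition 1).
- For every potential, we give the exact range of rates for which the equation is solvable, and all its positive semi-definite solutions (Theorem 1). This step is a reduction to classical periodic Riccati theory.
- "Open and dense" cannot in general be replaced by "all" (Proposition 2).

The proof of the main result counts dimensions in spaces of jets, a method also used in [12], [13] and, with potentials, in [17]. Here the count is exactly critical, since there are as many unknown functions as equations. One additional relation on the motion is enough to overdetermine it.

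Sec. II recalls the coordinates of [1] and defines the obstruction to stabilization. Sec. III treats the Riccati equation, and Sec. IV states the main result. Sec. V shows how to check its algebraic condition, and Sec. VI contains the example. The theorems are proved in the Appendix.

## II. Excessive transverse coordinates and hidden modes

After a linear change of coordinates we may take $B=[I_m,0]^{\mathsf T}$. Vectors in $\mathbb R^n$ split into actuated and unactuated parts, as in $q=(q_a,q_u)$. With $x=(q,\dot q)$, write (1) as $\dot x=f(x)+g(x)u$.

A *periodic motion* is a $T$-periodic solution $(x_*,u_*)$ such that $u_*$ is $C^1$ and $x_*$ embeds $\mathbb R/T\mathbb Z$ in $\mathbb R^{2n}$. Its orbit is denoted by $\eta_*$, and its variational system by
$$\delta\dot x=A_0\,\delta x+B_0\,\delta u .$$

We use the construction of [1]. Let $x_s(s)$ be a regular $C^2$ parameterization of $\eta_*$ by a circle, with nominal speed $\dot s=\rho(s)>0$. A *projection operator* is a $C^2$ map $P$, defined near $\eta_*$, with $P(x_s(s))=s$. Such maps exist by the implicit function theorem. Put
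$$s=P(x),\qquad x_\perp=x-x_s(s),\qquad u=\hat u(x,s)+v, \tag{2}$$
where $\hat u$ is any $C^1$ function for which $\hat u(x_s(s),s)$ is the nominal input.

Let $DP_s$ and $D^2P_s$ be the Jacobian and Hessian of $P$ at $x_s(s)$. Then $\Omega=I-x_s'DP_s$ projects onto $\ker DP_s$ along $x_s'$. Along the orbit, define
$$A=A_0+B_0\,\partial_x\hat u,\qquad A_\perp=\Omega A-\rho\,x_s'x_s'^{\mathsf T}D^2P_s,\qquad B_\perp=\Omega B_0 .$$
These are the matrices of [1, Proposition 1]. Expand the identities $\dot x_\perp=(I-x_s'DP(x))\dot x$, $\dot s=DP(x)\dot x$ and $P(x_s+x_\perp)=s$. For $v=O(|x_\perp|)$ this gives, uniformly in $s$,
$$\dot x_\perp=A_\perp x_\perp+B_\perp v+o(|x_\perp|),\qquad \dot s=\rho+O(|x_\perp|),\qquad x_\perp=\Omega x_\perp+O(|x_\perp|^2). \tag{3}$$

We next describe the uncontrollable directions without reference to $P$. Along a motion, the variational system reads $J\xi=B\,\delta u$, where
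$$J\xi=M\ddot\xi+D\dot\xi+(K+\nabla^2V)\xi,$$
$$D=2C(q,\dot q)+F(q),\qquad K=\partial_q\big[M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q\big].$$
In particular, $J\dot q=B\dot u$. Put
$$p=(M\dot q)_u,\qquad r=(M\ddot q-\dot M\dot q+D\dot q)_u .$$
Thus $p$ is the momentum of the unactuated coordinates.

**Definition 1.** A *hidden mode* of a periodic motion is a function $\lambda=(0,\mu)$, with $\mu:\mathbb R\to\mathbb R^k$, that satisfies
$$J^*\lambda:=\frac{d^2}{dt^2}(M\lambda)-\frac d{dt}(D^{\mathsf T}\lambda)+(K^{\mathsf T}+\nabla^2V)\lambda=0, \tag{4}$$
$$H:=r^{\mathsf T}\mu-p^{\mathsf T}\dot\mu=0 . \tag{5}$$
The hidden modes form a finite-dimensional space $\mathcal H$. The motion is *transversally controllable* if $\mathcal H=\{0\}$. □

To interpret this definition, set $\psi=\big(D^{\mathsf T}\lambda-\frac d{dt}(M\lambda),\,M\lambda\big)$. Direct substitution shows that $\lambda\mapsto\psi$ identifies $\mathcal H$ with the solutions of
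$$\dot\psi=-A_0^{\mathsf T}\psi,\qquad B_0^{\mathsf T}\psi=0,\qquad \psi^{\mathsf T}\dot x_*=0, \tag{6}$$
and that $H=\psi^{\mathsf T}\dot x_*$. Since $\ddot x_*=A_0\dot x_*+B_0\dot u_*$, the first two conditions in (6) already make $H$ constant. It will be important that $V$ does not appear in (5).

## III. Solvability of the projected Riccati equation

Given symmetric $Q\succ0$, $\Gamma\succ0$ and a number $\kappa\ge0$, the equation introduced in [1] is
$$\Omega^{\mathsf T}\big[\rho R'+A_\perp^{\mathsf T}R+RA_\perp+Q+\kappa R-RB_\perp\Gamma^{-1}B_\perp^{\mathsf T}R\big]\Omega=0 . \tag{7}$$
Solutions are understood to be symmetric, periodic and $C^1$. The associated feedback is (2) with
$$v=-\Gamma^{-1}B_\perp^{\mathsf T}(s)R(s)\,x_\perp . \tag{8}$$

The shift $\lambda\mapsto\lambda(\cdot+T)$ is an invertible linear map of $\mathcal H$. Define
$$\kappa_*=\min\Big\{\frac2T\ln|\sigma|:\ \sigma\in\mathbb C\text{ is an eigenvalue of this shift}\Big\},$$
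with $\kappa_*=+\infty$ if $\mathcal H=\{0\}$. This number depends only on the system and the motion.

We say that a feedback *achieves the rate* $\alpha>0$ if it is $C^1$, equals the nominal input on $\eta_*$, and gives
$$\operatorname{dist}(x(t),\eta_*)\le c\,e^{-\alpha t}\operatorname{dist}(x(0),\eta_*),\qquad t\ge0,$$
for some $c$ and all $x(0)$ near $\eta_*$.

**Theorem 1.** For any potential, any periodic motion and any choice of $x_s,P,\hat u,Q,\Gamma$ and $\kappa\ge0$, the following are equivalent:

(a) $\kappa<\kappa_*$;

(b) equation (7) has a positive semi-definite solution;

(c) some static state feedback achieves a rate $\alpha>\kappa/2$.

In that case exactly one positive semi-definite solution $R_\circ$ satisfies $R_\circ x_s'=0$. A periodic positive semi-definite $C^1$ function $R$ solves (7) if and only if $\Omega^{\mathsf T}R\Omega=R_\circ$. For each such $R$, the feedback (8) achieves a rate $\alpha>\kappa/2$. □

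The proof is in Appendix A. The minimal-coordinate counterpart of the equivalence is in [6], [7], and the same normalization is used for a Lyapunov equation in [3, Proposition 9]. It remains to find out when hidden modes are absent.

## IV. Stabilization for generic potentials

Let $\mathcal V=C^\infty(\mathbb R^n)$, with the topology of uniform convergence of all derivatives on compact sets. A subset is *residual* if it contains a countable intersection of open dense sets, and *meager* if its complement is residual. Residual sets are dense by Baire's theorem.

A smooth periodic motion is identified with the pair $\big(T,\ \theta\mapsto q_*(T\theta)\big)$ in
$$\mathcal Y=(0,\infty)\times C^\infty(\mathbb R/\mathbb Z,\mathbb R^n).$$
Sets of motions carry the induced topology.

**Definition 2.** A periodic motion is *algebraically constrained* if there is a nonempty open time interval $I$ on which it is smooth and satisfies
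$$h\big(t,q,u,\dot q,\dot u,\dots,q^{(d)},u^{(d)}\big)=0 \tag{9}$$
for some $d$ and some nonzero scalar real polynomial $h$. If $k=1$ and $m\ge2$, we also require that $p\not\equiv0$ on $I$, or that $h$ contain neither $q_u$ nor its derivatives. □

Only one relation is needed, whatever the number of inputs. Its degree and order are unrestricted, and $I$ may be arbitrarily short.

**Theorem 2.** Fix any $M,C,F,B$ as in (1). There is a residual set $\mathcal G\subset\mathcal V$ such that, for every $V\in\mathcal G$:

(i) every algebraically constrained periodic motion is transversally controllable;

(ii) the transversally controllable motions are open and dense among all smooth periodic motions. Those whose input is a trigonometric polynomial are already dense.

Along each transversally controllable motion, (7) has a positive semi-definite solution for all $x_s,P,\hat u,Q,\Gamma$ and all $\kappa\ge0$. The feedback (8) then renders the orbit locally exponentially stable with a rate greater than $\kappa/2$. □

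The final assertion follows from Theorem 1. Parts (i) and (ii) are proved in Appendices B and C.

The count behind (i) is the following. A motion with a hidden mode consists of $2n$ scalar functions $(q,u,\mu)$. Where $\dot q$ and $\lambda$ are independent, a change of potential acts independently on $2n-1$ of the equations (1), (4). Identity (5) is one more equation. Relation (9) therefore leaves more equations than unknowns.

**Remark 1.** The set $\mathcal G$ is chosen before the motion. Once $V\in\mathcal G$ is fixed, the system is not modified, and in (i) the motion is not modified either.

## V. On obtaining an algebraic constraint

Standard planning methods produce motions that satisfy Definition 2. Call a real-analytic function of one variable *differentially algebraic* if it satisfies a nontrivial polynomial differential equation. Examples are polynomials, trigonometric polynomials and their compositions.

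**Proposition 1.** Let a periodic motion be smooth on a nonempty open interval $I$. It is algebraically constrained in each of the following cases:

(a) one component of $u$ or of $q_a$ is a differentially algebraic function of time on $I$;

(b) $q(t)=\Phi(s(t))$ on $I$, where $s$ is smooth and the components of $\Phi$ are differentially algebraic. □

*Proof.* In case (a), the equation for that component is a relation (9) that does not contain $q_u$.

In case (b), the derivatives of all orders of $\Phi_1,\Phi_2$ generate a field of finite transcendence degree $\delta$ over $\mathbb R$. By the chain rule, the $2(d+1)$ expressions $q_i^{(l)}$, with $i=1,2$ and $0\le l\le d$, are polynomials in $\dot s,\dots,s^{(d)}$ over this field. Treat these $d$ derivatives as indeterminates. The expressions then lie in a field of transcendence degree at most $\delta+d$, so for $d\ge\delta$ they satisfy a nontrivial real polynomial identity. If $m\ge2$, both $q_1$ and $q_2$ are actuated, so the side condition holds. ∎

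Case (a) includes unforced periodic motions, spline inputs and truncated Fourier series. Case (b) includes Bézier and trigonometric virtual constraints, and it allows the reduced dynamics to have singular points.

## VI. Example: a persistent non-stabilizable oscillation

Take $n=2$, $m=1$, $M=I$, $C=0$ and $F=\operatorname{diag}(0,1-q_2^2)$, so that
$$\ddot q_1+\partial_1V=u,\qquad \ddot q_2+(1-q_2^2)\dot q_2+\partial_2V=0 . \tag{10}$$
The damping coefficient changes sign, which both (1) and [1] allow.

**Proposition 2.** For every $V$ in some neighbourhood of $V_0=\frac12q_2^2+\frac12q_1^2q_2$ in $\mathcal V$, system (10) has a smooth periodic motion with $\kappa_*<0$. Along it, (7) has no positive semi-definite solution. □

*Proof.* We have $\partial_1\partial_2V_0=q_1$. Hence, for $V$ near $V_0$, the function $\partial_1\partial_2V$ vanishes on a smooth graph $q_1=\varphi(q_2)$ near $q_1=0$, over any fixed compact interval. The function $G(y)=\partial_2V(\varphi(y),y)$ satisfies $G'=\partial_2^2V$ and is $C^1$-close to $y$. Consider
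$$\ddot y+(1-y^2)\dot y+G(y)=0 . \tag{11}$$
For $G(y)=y$ this is the van der Pol equation in reversed time, which has a hyperbolic repelling cycle. The cycle persists for $V$ near $V_0$. It gives a periodic motion $q=(\varphi(y),y)$ of (10), with $u$ defined by the first equation.

Along this motion $\partial_1\partial_2V=0$, so $J$ is diagonal. Its second entry is the variational operator of (11), which has a multiplier greater than one. Thus (4) has a nonzero solution $\lambda=(0,\mu)$ with $\mu(t+T)=\sigma\mu(t)$ and $0<\sigma<1$. The constant $H$ satisfies $H=\sigma H$, so it vanishes. Hence $\lambda$ is a hidden mode and $\kappa_*<0$. Theorem 1 gives the last claim. ∎

Every residual set meets this neighbourhood. Theorem 2 therefore cannot be extended to all periodic motions.

## VII. Concluding remarks and future work

For a generic potential, the solvability hypothesis of [1] can be dropped for all algebraically constrained periodic motions and for an open and dense set of smooth ones. Along these motions any exponential rate is attainable, even with one actuator.

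The theorem does not decide whether a given potential is generic. For a particular model, especially one with symmetries, Theorem 1 remains the test. The stability obtained is local, and the region of attraction may shrink as $\kappa$ grows. We do not know whether, for a generic potential, there are only countably many orbits with a nonzero hidden mode.

## Appendix A. Proof of Theorem 1

**Reduction.** Dots denote derivatives along the nominal motion. The bundle $\ker DP_s$ is complementary to $x_s'$, so it is orientable and hence trivial over the circle. Let the columns of $E(s)$ be a periodic $C^1$ basis of it. Define $L$ by $LE=I$ and $Lx_s'=0$, so that $EL=\Omega$. Put
$$\bar A=L(AE-\dot E),\qquad \bar B=LB_0 .$$

We have $DP_sA_\perp=-\frac d{dt}DP_s$ and $DP_sE=0$. Hence $DP_s(A_\perp E-\dot E)=0$. Since $LA_\perp=LA$, it follows that
$$A_\perp E=\dot E+E\bar A,\qquad B_\perp=E\bar B .$$
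Multiplying (7) by $E^{\mathsf T}$ and $E$ now shows that it is equivalent to the following equation for $X=E^{\mathsf T}RE$:
$$\dot X+\big(\bar A+\tfrac\kappa2I\big)^{\mathsf T}X+X\big(\bar A+\tfrac\kappa2I\big)+E^{\mathsf T}QE-X\bar B\Gamma^{-1}\bar B^{\mathsf T}X=0 . \tag{12}$$
Every solution $X$ arises in this way, from $R=L^{\mathsf T}XL$.

Next let $\Delta=\dot L+LA_0-\bar AL$. Differentiating $LE=I$ and $L\dot x_*=0$ gives
$$\Delta E=-\bar B(\partial_x\hat u)E,\qquad \Delta\dot x_*=-\bar B\dot u_* .$$
So the range of $\Delta$ lies in the range of $\bar B$. The vectors $\psi$ with $\psi^{\mathsf T}\dot x_*=0$ are exactly those of the form $L^{\mathsf T}\zeta$. If also $B_0^{\mathsf T}\psi=\bar B^{\mathsf T}\zeta=0$, then
$$\dot\psi+A_0^{\mathsf T}\psi=L^{\mathsf T}(\dot\zeta+\bar A^{\mathsf T}\zeta).$$
By (6), hidden modes therefore correspond to solutions of $\dot\zeta=-\bar A^{\mathsf T}\zeta$ with $\bar B^{\mathsf T}\zeta\equiv0$. The correspondence commutes with the shift by $T$.

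**(a) ⇔ (b).** We use the following classical result [18]. Consider a Riccati differential equation with continuous $T$-periodic system matrices $(\mathcal A,\mathcal B)$ and positive definite periodic weights. It has a periodic positive semi-definite solution if and only if $(\mathcal A,\mathcal B)$ is stabilizable, and this solution is then unique and positive definite. Stabilizability means that no nonzero complex solution of $\dot\zeta=-\mathcal A^{\mathsf T}\zeta$ satisfies both $\mathcal B^{\mathsf T}\zeta\equiv0$ and $\zeta(t+T)=\sigma\zeta(t)$ with $|\sigma|\le1$.

Adding $\frac\kappa2I$ to $\bar A$ multiplies each adjoint multiplier $\sigma$ by $e^{-\kappa T/2}$. Hence (12) has a positive semi-definite periodic solution exactly when $\kappa<\kappa_*$. The description of all solutions follows with $R_\circ=L^{\mathsf T}XL$, because $\Omega^{\mathsf T}R\Omega=L^{\mathsf T}(E^{\mathsf T}RE)L$.

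**(b) ⇒ (c).** Let $W=x_\perp^{\mathsf T}R(s)x_\perp$. Near the orbit, $|x_\perp|$ is comparable to $\operatorname{dist}(x,\eta_*)$. Since $X\succ0$, the last relation in (3) makes $W$ comparable to $|x_\perp|^2$. Under the $C^1$ feedback (8), relations (3) and (7) give
$$\begin{aligned}\dot W&=x_\perp^{\mathsf T}\Omega^{\mathsf T}\big[\rho R'+A_\perp^{\mathsf T}R+RA_\perp-2RB_\perp\Gamma^{-1}B_\perp^{\mathsf T}R\big]\Omega x_\perp+o(|x_\perp|^2)\\&\le-\kappa W-x_\perp^{\mathsf T}Qx_\perp+o(|x_\perp|^2).\end{aligned}$$
Thus $\dot W\le-(\kappa+\varepsilon)W$ on a small sublevel set of $W$, for some $\varepsilon>0$.

**(c) ⇒ (a).** Let $\delta x$ solve the closed-loop variational equation. Apply the decay estimate to the initial state $x_*(0)+\epsilon\,\delta x(0)$, divide by $\epsilon$, and let $\epsilon\downarrow0$ with $t$ fixed. This gives
$$\operatorname{dist}\big(\delta x(t),\mathbb R\dot x_*(t)\big)\le c\,e^{-\alpha t}|\delta x(0)| .$$
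Let $\psi\ne0$ be a complex solution of (6) with $\psi(t+T)=\sigma\psi(t)$. Then $\psi^{\mathsf T}\delta x$ is constant and $\psi^{\mathsf T}\dot x_*=0$. Evaluating at $t=jT$ gives
$$|\psi(0)^{\mathsf T}\delta x(0)|\le c\,|\sigma|^je^{-\alpha jT}|\psi(0)|\,|\delta x(0)|,\qquad j=1,2,\dots$$
Since $\delta x(0)$ is arbitrary, $|\sigma|\ge e^{\alpha T}$. Hence $\kappa_*\ge2\alpha>\kappa$. ∎

## Appendix B. Proof of Theorem 2(i)

The *$N$-jet* of a function at a point is the list of its derivatives of orders $0,\dots,N$ there. The first lemma is the usual parametric transversality argument.

**Lemma 1.** Let $\mathcal Z$ be a second countable smooth manifold with $\dim\mathcal Z<\nu$. Let $\Psi:\mathcal Z\times\mathcal V\to\mathbb R^\nu$ be continuous, smooth in $z$ and affine in $V$. Suppose that $\mathcal W\subset\mathcal V$ is a finite-dimensional subspace on which $w\mapsto\Psi(z,V+w)$ is onto for all $z,V$. Then the set
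$$\{V:\ \Psi(z,V)=0\text{ for some }z\in\mathcal Z\}$$
is meager, and it meets each coset of $\mathcal W$ in a Lebesgue null set. □

*Proof.* For fixed $V$, the map $(z,w)\mapsto\Psi(z,V+w)$ is a submersion. Its zero set is a manifold of dimension less than $\dim\mathcal W$, so its projection to $\mathcal W$ is null. Exhausting $\mathcal Z$ by compact sets writes the set in question as a countable union of closed sets. By the first part, none of them has an interior point. ∎

The second lemma shows how much of (1) and (4) a potential can change.

**Lemma 2.** Let $q(t)$ be a smooth curve with $\dot q_i(t_0)\ne0$, and let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the $i$th component. For any smooth $\beta_1$ there is a smooth $w$ with
$$\nabla w(q(t))=\beta_1(t)\quad\text{near }t_0 .$$
If $\lambda$ is smooth and $\lambda(t_0),\dot q(t_0)$ are linearly independent, then for any smooth $\beta_2$ one can also arrange that
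$$\Pi\nabla^2w(q(t))\lambda(t)=\beta_2(t)\quad\text{near }t_0 .\qquad\square$$

*Proof.* Choose local coordinates $(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $q(t)$ is $(t,0)$. Take
$$w=w_0(\tau)+w_1(\tau)^{\mathsf T}y+\tfrac12y^{\mathsf T}S(\tau)y,\qquad S=S^{\mathsf T}. \tag{13}$$
The first two terms realize any gradient along the curve. On the curve, the last term has zero gradient and Hessian $Z^{\mathsf T}SZ$, where $Z=\partial y/\partial q$ has kernel $\mathbb R\dot q$.

The matrix $\Pi Z^{\mathsf T}$ is invertible because $\dot q_i\ne0$, and $e=Z\lambda$ is nonzero by independence. It therefore suffices to solve $Se=b$ for an arbitrary smooth $b$. A symmetric solution is
$$S=\frac{be^{\mathsf T}+eb^{\mathsf T}}{|e|^2}-\frac{(b^{\mathsf T}e)\,ee^{\mathsf T}}{|e|^4}.\qquad\blacksquare$$

If only the $(N-2)$-jets of $\beta_1,\beta_2$ at $t_0$ are prescribed, $w$ can be replaced by its Taylor polynomial of degree $N$ at $q(t_0)$. In this appendix, $\mathcal W$ is accordingly the space of polynomials of degree at most $N$.

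Suppose now that an algebraically constrained motion has a hidden mode $\lambda\ne0$. By uniqueness for (4), $\lambda$ does not vanish identically on any interval. Neither does $\dot q$, since $\dot x_*\ne0$. We shrink $I$ successively so that:

- either some component $p_j$ has no zeros on $I$, or $p\equiv0$ already held on the original interval;
- $\lambda$ and some component $\dot q_i$ have no zeros on $I$;
- $\lambda$ and $\dot q$ are either parallel throughout $I$ or independent throughout $I$.

The three cases below cover all possibilities. In each, we show that $V$ lies in one of countably many meager sets, which are defined independently of the motion.

**Case 1: $\lambda=\phi\dot q$ on $I$.** Here $\phi$ has no zeros, so $\dot q_a\equiv0$. From $J\dot q=B\dot u$ and (4),
$$J^*(\phi\dot q)-\phi J\dot q+\phi B\dot u=0 .$$
The terms containing $\nabla^2V$ or $q^{(3)}$ cancel. What remains has the form
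$$\ddot\phi\,M\dot q+\phi B\dot u=\Theta(q,\dot q,\ddot q,\phi,\dot\phi),$$
where $\Theta$ is smooth and independent of $V$. The matrix $[M\dot q,\ \phi B]$ has full column rank, because $(M\dot q)_u=M_{uu}\dot q_u\ne0$. Hence $(\ddot\phi,\dot u)$ is a fixed smooth function of $(q,\dot q,\ddot q,\phi,\dot\phi)$.

Fix $t_0\in I$. Let $z$ consist of the $N$-jet of $q_u$ and the values of $q_a,u,\phi,\dot\phi$ at $t_0$, subject to $\dot q_u\ne0$ and $\phi\neq0$. By repeated differentiation, $z$ smoothly determines the $N$-jet of $q$ and the $(N-2)$-jet of $u$. It ranges over an open set of dimension $k(N+1)+2m+2$.

Let $\Psi(z,V)$ be the $(N-2)$-jet of the difference of the two sides of (1). It has $n(N-1)$ components, and it is onto in $w$ by Lemma 2. Since $n>k$, Lemma 1 applies for large $N$.

**Case 2: $n=2$ and $p\equiv0$ on $I$.** Then $\dot q=\omega(t)Y(q)$, where $Y=M^{-1}B$ and $\omega$ has no zeros. Define smooth functions $c_1,c_2$ of $q$, independent of $V$, by
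$$(C\dot q-\dot M\dot q)_u=\omega^2c_2(q),\qquad (F\dot q)_u=\omega c_1(q)\qquad\text{when }\dot q=\omega Y(q).$$
As $\mu$ is scalar and nonzero, (5) gives $r\equiv0$. Also $(M\ddot q)_u=-(\dot M\dot q)_u$. The identity $r=0$ and the unactuated row of (1) therefore read
$$2\omega^2c_2+\omega c_1=0,\qquad \omega^2c_2+\omega c_1+\partial_2V=0 .$$

On a subinterval, $c_2(q(t))$ either vanishes identically or has no zeros. Accordingly, $\partial_2V=\vartheta$ along an arc of an integral curve of $Y$, where $\vartheta=0$ or $\vartheta=c_1^2/(4c_2)$. At a point of that arc, the iterated derivatives along $Y$ satisfy
$$Y^l(\partial_2V-\vartheta)=0,\qquad l=0,1,2 .$$
Cubic polynomials $w$ change these three quantities arbitrarily, since $Y\ne0$. Lemma 1 applies with $\mathcal Z=\mathbb R^2$ or $\mathcal Z=\{c_2\ne0\}$.

**Case 3: $\lambda,\dot q$ are independent on $I$, and Case 2 does not apply.** We find two scalar identities that do not contain $V$.

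First we prepare (9). Among the nonzero polynomials in the variables of $h$ that vanish along the motion on some subinterval of $I$, choose one of least total degree, and call it $h$ again. It is not a polynomial in $t$ alone. Let $y$ be a component of $(q,u)$ some derivative of which occurs in $h$, and let $y^{(\ell)}$, $\ell\geq0$, be the highest such derivative. By minimality, $\partial h/\partial y^{(\ell)}\ne0$ at some time $t_0$ of that subinterval.

Say that an identity is *led by* $y^{(\ell)}$ if it contains no higher derivative of $y$, and its partial derivative with respect to $y^{(\ell)}$ is nonzero at $t_0$. Its $l$th time derivative is then led by $y^{(\ell+l)}$. Note also that $p=0$ is equivalent to
$$\dot q_u+M_{uu}^{-1}M_{ua}\dot q_a=0 . \tag{14}$$
Choose the two identities as follows.

- **(3a) $p_j\ne0$.** Take $h=0$ and $H=0$. The second is led by $\dot\mu_j$, and the first does not contain $\mu$.
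- **(3b) $p\equiv0$ and $k\ge2$.** Take the first two rows of (14). Their $l$th derivatives have the identity matrix as Jacobian with respect to the first two components of $q_u^{(l+1)}$, and they contain no higher derivatives.
- **(3c) $p\equiv0$, $k=1$ and $m\ge2$.** Take $h=0$ and (14). The second is led by $\dot q_u$. By Definition 2, the first contains neither $q_u$ nor its derivatives.

Let $d\ge2$ bound the order and the degree of $h$, and let $N\geq d$. In each subcase, the time derivatives of orders $0,\dots,N-d$ of the two identities give $2(N-d+1)$ equations on the $N$-jet of $(q,u,\mu)$ at $t_0$. Their Jacobian with respect to the leading variables is block triangular with invertible diagonal blocks. So they have independent differentials.

Let $z$ consist of $t_0$, the coefficients of $h$, and this $N$-jet. Impose the equations just described, the nonvanishing of the leading partial derivatives, $\dot q_i\ne0$, and the independence of $\lambda$ and $\dot q$. Since $n+m+k=2n$, this defines a manifold $\mathcal Z$ of dimension
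$$1+c_d+2n(N+1)-2(N-d+1)=(2n-2)N+O(1).$$
Here $c_d$ is the number of coefficients of $h$, and $O(1)$ does not depend on $N$.

Let $\Psi(z,V)$ consist of the $(N-2)$-jets of the residual of (1) and of $\Pi J^*\lambda$. Both are determined by $z$ and $V$, because (1) and (4) contain time derivatives of order at most two. Thus $\Psi$ has $(2n-1)(N-1)$ components, and it vanishes for our motion.

Replacing $V$ by $V+w$ adds the jets of $\nabla w(q(t))$ and $\Pi\nabla^2w(q(t))\lambda(t)$. These are arbitrary by Lemma 2, applied to any curves with the jets listed in $z$. For $N$ large in terms of $n$ and $d$, Lemma 1 applies. There are only countably many choices of $d$, of the subcase and of the indices.

Let $\mathcal G_1$ be the complement of the union of all the meager sets obtained. It is residual, and (i) holds for every $V\in\mathcal G_1$. ∎

We record a consequence for later use.

**Lemma 3.** Let $V\in\mathcal G_1$, and let a smooth periodic motion have a nonzero hidden mode. Then $\dot q_1$ does not vanish identically on any interval. If $m=1$, neither does $p$. □

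*Proof.* The first claim is (i) with $h=\dot q_1$. If $m=1$ and $p\equiv0$ on an interval, then Case 1, 2 or 3b applies on a subinterval. None of these uses relation (9); in Case 3b one may take $d=2$ and arbitrary coefficients for $h$. ∎

## Appendix C. Proof of Theorem 2(ii)

We first remove hidden modes by changing the potential while keeping the motion. A category argument then turns this into a change of the motion with the potential fixed.

**Lemma 4.** Let $V\in\mathcal G_1$, and let $(q,u)$ be a smooth periodic motion. There are potentials arbitrarily close to $V$ for which the same $(q,u)$ is a transversally controllable periodic motion. □

*Proof.* We may assume that the motion has a nonzero hidden mode. By Lemma 3 there is an interval $I$ on which $\dot q_1$ has no zeros and, if $m=1$, some $p_j$ has no zeros. These properties do not involve the potential.

*Step 1: a point near which the configuration path is a single arc.* This needs an argument, since the path may be traced several times, as in an oscillation.

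The set $q(\{t:\dot q(t)=0\})$ is compact, and its projection to the first coordinate is null by Sard's theorem. We may thus shrink $I$ so that $q(I)$ avoids it. Every point of $q(I)$ then has finitely many preimages in $\mathbb R/T\mathbb Z$. Choose $t_0\in I$ for which this number is least, and let $t_0,\dots,t_e$ be the preimages of $q(t_0)$.

Take disjoint open intervals $I_l\ni t_l$ on which $q$ is an embedding, with $I_0\subset I$. The rest of the path avoids a neighbourhood of $q(t_0)$, and each $I_l$ contains at most one preimage of any point. By minimality, $q(t)$ lies on every arc $q(I_l)$ when $t$ is near $t_0$.

The map $(q|_{I_l})^{-1}\circ q$ is continuous and injective near $t_0$, so its image contains a neighbourhood of $t_l$. Hence the whole path coincides with $q(I_0)$ near $q(t_0)$.

*Step 2: the perturbation.* Use the coordinates $(\tau,y)$ of Lemma 2 in a neighbourhood of $q(t_0)$ where the whole path is $\{y=0\}$. Let $\chi$ be a cutoff function supported there and equal to one near $q(I')$, for a smaller interval $I'\ni t_0$. Let
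$$\mathcal W=\big\{\tfrac12\chi\,y^{\mathsf T}S(\tau)y:\ S\text{ is a symmetric matrix polynomial of degree}\le N-2\big\}.$$
Each $w\in\mathcal W$ has zero gradient along the entire path. So $(q,u)$ remains a periodic motion for $V+w$.

Let $\mathcal Z$ consist of a time $t\in I'$ and an $N$-jet of $\mu$ at $t$ with $\mu(t)\ne0$. If $m=1$, also require the derivatives of $H$ of orders $0,\dots,N-1$ to vanish at $t$. These are $N$ independent equations, since $p_j\ne0$. If $m\ge2$, then $k\le n-2$. In both cases
$$\dim\mathcal Z\le(n-2)N+n .$$

Let $\Psi$ be the $(N-2)$-jet of $\Pi J^*\lambda$ at $t$, where $\Pi$ deletes the first component. It has $(n-1)(N-1)$ components. The vectors $\lambda(t)$ and $\dot q(t)$ are independent, since $\lambda\neq0$ and $\lambda_1=0\ne\dot q_1$. The proof of Lemma 2, with $S$ replaced by its Taylor polynomial at $t$, shows that $\Psi$ is onto in $w\in\mathcal W$.

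For large $N$, Lemma 1 shows that $\Psi(\cdot,V+w)$ has no zero for almost every $w\in\mathcal W$. A nonzero hidden mode would give such a zero, because it cannot vanish throughout $I'$. ∎

**Lemma 5.** Let a smooth periodic motion be transversally controllable for a potential $V$.

(a) All sufficiently close periodic motions of sufficiently close potentials are transversally controllable.

(b) For every neighbourhood $U\subset\mathcal Y$ of the motion, every potential sufficiently close to $V$, including $V$ itself, has a periodic motion in $U$ whose input is a trigonometric polynomial. □

*Proof.* If (a) failed, we could take solutions of (6) with $|\psi(0)|=1$ along a convergent sequence of potentials and motions. A subsequence would converge to a nonzero solution of (6) for the given motion.

For (b), let $\mathcal F(x_0,T,\tilde u,V')=x(1)-x_0$, where
$$\frac{dx}{d\theta}=T\big(f_{V'}(x)+g(x)\tilde u(\theta)\big),\qquad x(0)=x_0,$$
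and $\tilde u$ is continuous and $1$-periodic. The map $\mathcal F$ vanishes at the given motion, whose rescaled input we call $\tilde u_*$.

Suppose a covector annihilates the derivative of $\mathcal F$ with respect to $(x_0,T,\tilde u)$ there. Let $\psi$ be the solution of $\dot\psi=-A_0^{\mathsf T}\psi$ with that terminal value. Varying $\tilde u$ gives $B_0^{\mathsf T}\psi\equiv0$, so $\psi^{\mathsf T}\dot x_*$ is constant. Varying $T$ gives $\int_0^T\psi^{\mathsf T}\dot x_*\,dt=0$. Thus $\psi$ solves (6), and $\psi=0$.

The derivative is therefore onto. By density, it remains onto when the input variations are restricted to a suitable finite-dimensional space $\mathcal T$ of trigonometric polynomials. The implicit function theorem with parameters $(\bar u,V')$ now solves
$$\mathcal F(x_0,T,\bar u+\upsilon,V')=0,\qquad \upsilon\in\mathcal T .$$
The solution $(x_0,T,\upsilon)$ tends to its nominal value, where $\upsilon=0$, as $(\bar u,V')\to(\tilde u_*,V)$.

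Take $\bar u$ to be a Fourier partial sum of $\tilde u_*$. These sums converge in $C^\infty$. By the differential equation, the resulting periodic solutions converge in $C^\infty$ as the order of the sum grows and $V'\to V$. Being an embedding is an open condition, so they are periodic motions. ∎

We finish with a standard Baire argument. Let $(U_j)$ be a countable base of $\mathcal Y$. Let $O_j$ be the set of potentials that have a transversally controllable periodic motion in $U_j$. By Lemma 5, $O_j$ is open, so $\overline{O_j}\setminus O_j$ is nowhere dense. Hence
$$\mathcal G=\mathcal G_1\setminus\bigcup_j\big(\overline{O_j}\setminus O_j\big)$$
is residual.

Let $V\in\mathcal G$ have a smooth periodic motion in $U_j$. Lemma 4 gives $V\in\overline{O_j}$, and therefore $V\in O_j$. So $V$ itself has a transversally controllable periodic motion in $U_j$, which proves density. Lemma 5(a) gives openness. Lemma 5(b), with the potential unchanged, gives the density of trigonometric polynomial inputs. ∎
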